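# The Resolution Limit of Online Clustering of Bandits with Misspecified User Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of bandits (CB) speeds up learning by finding users who share a preference vector. When rewards may deviate from linearity by $\epsilon$, Wang et al. (2023) separate users whose vectors differ by more than a radius $\zeta\gtrsim\epsilon\sqrt d$, and describe $\zeta$ as the smallest distinguishable gap. We determine how far this radius can be reduced, and at what cost, for $u$ users and items uniform on the sphere.

Write the gap as $2\kappa\epsilon\sqrt d$, and fix the number of arms per round and the smallest cluster fraction. For small $\kappa$, down to gaps of order $\epsilon$, exact cluster recovery takes $e^{\Theta(1/\kappa^2)}(u\log u+d)/\epsilon^2$ rounds. Efficient recovery instead follows an infinite staircase with explicit thresholds $\kappa_1=0.797\ldots>\kappa_3\approx0.514>\kappa_5>\cdots$. For $\kappa_k<\kappa<\kappa_{k-2}$, we give a polynomial-time algorithm using $\tilde O((u+\sqrt{ud^k})/\epsilon^2)$ rounds. We prove matching lower bounds for low-degree statistics and statistical query algorithms, already with two clusters. The bounds agree exactly on the location of every step, and up to logarithmic factors on its height.

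## 1 Introduction

In a contextual linear bandit, an agent repeatedly recommends an item and observes a reward whose mean is linear in the item's features. When many users are served, CB algorithms [2] learn which users have the same preferences and pool their data.

Wang et al. [1] introduced clustering of bandits with misspecified user models (CBMUM), in which each user's mean reward carries a personal deviation of size at most $\epsilon$. Deviations can make equal users look different and different users look equal. Their algorithm, RCLUMB, therefore guarantees only a "good partition": a user is pooled with her whole cluster, and possibly with other users within distance
$$\zeta=2\epsilon\sqrt{2/\tilde\lambda_x}\ \ge\ 2\sqrt2\,\epsilon\sqrt d .$$
Here $\tilde\lambda_x\le1/d$ measures item diversity. This radius determines both their clustering time and their misclustering regret.

Two questions remain. First, $\zeta$ is presented as a limit on what algorithms can distinguish, but it comes from an upper bound on the error of least squares. What is the true limit? Second, RCLUMB compares users in pairs. How much can the rest of the population help?

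We answer both for the item distribution from which the synthetic experiments of [1] draw their features.

### 1.1 Our Contributions

Let $\gamma=2\kappa\epsilon\sqrt d$ be the gap between clusters. The table gives the rounds needed for exact recovery, in units of $1/\epsilon^2$ and up to logarithms. It treats $\kappa$, the number of arms and the smallest cluster fraction as constants.

| Gap | Guarantee in [1] | All algorithms | Efficient algorithms |
|---|---|---|---|
| $\kappa>\kappa_1$ | $ud$ or more; none if $\kappa\le\sqrt2$ | at most $u+d$ | at most $u+d$ |
| $\kappa_3<\kappa<\kappa_1$ | none | $u+d$ | $u+\sqrt{ud^3}$ |
| $\kappa_k<\kappa<\kappa_{k-2}$ | none | $u+d$ | $u+\sqrt{ud^k}$ |

The lower bounds $\sqrt{ud^k}$ are proved in the low-degree and statistical query (SQ) models. All other bounds are unconditional.

**The Statistical Limit.** The smallest gap resolvable in $T$ rounds has order
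$$\epsilon\sqrt{d\Big/\log\frac{T\epsilon^2}{u\log u+d}},$$
as long as the logarithm lies between a large constant and a small multiple of $d$ (Theorem 5.5).

**A Computational Lower Bound.** Each time $\kappa$ crosses below a threshold, the term $\sqrt{ud^k}$ grows by a factor of $d$ (Theorem 5.4). Since $\kappa_k\asymp k^{-1/2}$, these models allow only a constant-factor improvement on $\epsilon\sqrt d$ within $\mathrm{poly}(d)/\epsilon^2$ rounds.

**A Matching Algorithm.** Our algorithm attains every step, for deviations that vary arbitrarily with the user, the round and the item (Theorem 5.3). Collaboration saves a factor of up to $\sqrt u$ over pairwise tests.

## 2 Related Work

Our work draws on three lines of research.

**Clustering of bandits.** The paper [2] formulates CB and introduces edge deletion. The work [1] adds misspecification, with a clustering time of order at least $ud/(\tilde\lambda_x(\gamma-\zeta)^2)$. The work [3] uses uniform exploration to improve the diversity parameter for well-specified users. None of them gives a guarantee below $\zeta$ under misspecification. For well-specified mixed regression, the work [4] estimates a subspace from products of split samples and then clusters within it. We adopt this outline.

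**Misspecified and robust linear models.** The works [5, 6] use nearly orthogonal arms to show that improving on error $\epsilon\sqrt d$ can cost exponentially many queries. The factor $e^{\Theta(1/\kappa^2)}$ has the same geometric origin. The closest analogue of our gap is in [7], which gives optimal rates and an SQ barrier for a single Gaussian regression with a contaminated fraction of responses. That problem has no users or latent partition. Our results concern bounded deviations, the exact thresholds, and the dependence on the population size.

**Statistical–computational gaps.** The sample complexity $d^{k/2}$ is known for a single-index model with a given link [8, 9], and we borrow harmonic tensor unfolding from [9]. Hiding a direction by matching moments is due to [10]. Its duality with $L_1$ polynomial approximation appears in [11], and searching a small subspace found from low-order moments appears in [12]. We use the lower-bound frameworks of [13, 14, 15]. For isotropic Gaussian mixtures, gaps are known when the number of clusters is large [16]. Here misspecification creates a gap with two clusters.

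## 3 Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. The constants $c,K>0$ may change from line to line.

There are $u\ge2$ users with unknown vectors $\theta_i\in\mathbb R^d$, where $d\ge4$ and $\|\theta_i\|\le1$. Users with equal vectors form the *ground-truth clusters* $V_1,\dots,V_m$. The number $m\ge1$ is unknown. At round $t$, user $i_t$ arrives with $C$ arms. The agent chooses one, with feature vector $x$, and receives a reward $r_t\in[-1,1]$ with mean
$$x^\top\theta_{i_t}+\epsilon^{i_t,t}(x).$$

**Assumption 3.1 (Clusters).** Distinct preference vectors are at distance at least $\gamma\in(0,1]$. Every cluster has at least $\alpha u$ users, where $0<\alpha\le1/4$.

**Assumption 3.2 (Users).** The users $i_t$ are independent and uniform on $[u]$.

**Assumption 3.3 (Items).** All feature vectors are independent and uniform on the unit sphere.

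**Assumption 3.4 (Misspecification).** We have $|\epsilon^{i,t}(x)|\le\epsilon\le1/4$. The reward law for each $(i,t,x)$ is fixed in advance, and rewards are drawn independently from these laws.

The agent knows $\epsilon,\gamma,\alpha$. It *recovers the clusters in $T$ rounds* if, on every instance, it outputs the ground-truth partition after $T$ rounds with probability at least $3/4$. In the language of [1], this is a good partition of radius less than $\gamma$ for every user. Let $T^*$ be the least such $T$ over all algorithms.

**Remark 1.** This is the model of [1] with spherical items and non-adaptive deviations. Rewards lie in $[-1,1]$, as in [3], because their means can be negative. Some restriction on items is necessary to go below the scale of $\zeta$. For items in $\{\pm d^{-1/2}\}^d$, deviations can cancel the vectors $\pm\epsilon\sqrt d\,e_1$ exactly, so no horizon suffices.

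We use the normalized quantities
$$g=\sqrt d\,x,\qquad y=r/\epsilon,\qquad \vartheta_i=\frac{\theta_i}{\epsilon\sqrt d},\qquad \kappa=\frac{\gamma}{2\epsilon\sqrt d}.$$
Distinct $\vartheta_i$ are at distance at least $2\kappa$. Throughout, $z$ is one coordinate of $g$, and $Z\sim N(0,1)$.

## 4 Algorithm

This section presents Harmonic CLUstering of Misspecified Bandits (HCLUMB). It first learns a list of directions from all users together, and then compares individual users along those directions.

**Definition 4.1 (Separating list).** A set $\mathcal W$ of unit vectors is *$\tau$-separating* if, whenever $\vartheta_i\ne\vartheta_{i'}$, some $w\in\mathcal W$ has $|w^\top(\vartheta_i-\vartheta_{i'})|\ge\tau$.

**Data Collection.** The agent always plays the first arm offered. By a Chernoff bound, after
$$2un+8u\log(50u)\tag{1}$$
rounds every user has at least $n$ visits, with probability at least $49/50$. All upper-bound proofs condition on the arrival sequence. The observations $(x_{is},y_{is})$ at visit $s$ of user $i$ are then independent, and
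$$|y_{is}|\le1/\epsilon,\qquad \mathbb E[y_{is}\mid x_{is}]=\vartheta_i^\top g_{is}+b_{is}(x_{is}),\qquad |b_{is}|\le1,\tag{2}$$
for deterministic functions $b_{is}$.

**Direction Detection.** Let $\Pi_\ell$ project onto the symmetric traceless tensors of order $\ell$. Define
$$H_\ell(x)=\sqrt{d(d+2)\cdots(d+2\ell-2)/\ell!}\ \ \Pi_\ell x^{\otimes\ell},$$
viewed as a $d\times d^{\ell-1}$ matrix. Thus $H_1(x)=g$. Deviations may cancel the correlation of rewards with $H_1$. If they do so at a large enough gap, they must create correlation with one of $H_3,\dots,H_k$.

**Edge Deletion.** Items with large $|w^\top g|$ amplify the linear signal along $w$, while the deviation stays bounded. For a block of $n$ visits, define
$$h_\eta(z)=\frac{\operatorname{sign}(z)\,\mathbb I\{|z|\ge1/\eta\}}{\mathbb E[|z|\,\mathbb I\{|z|\ge1/\eta\}]},\qquad S_i(w)=\frac1n\sum_s y_{is}\,h_\eta(w^\top g_{is}).\tag{3}$$

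**Algorithm 1 (HCLUMB).** The inputs are an odd degree $k$ and parameters $n_1,n_2,m',\tau$.

1. Collect $2n_1+n_2$ visits per user.
2. For each user $i$ and each $s\le n_1$, use a fair coin to put one of the visits $2s-1,2s$ in $J_i^+$ and the other in $J_i^-$.
3. For each odd $\ell\le k$, concatenate the users' blocks into
$$\hat A_\ell^\pm=\frac1{n_1\sqrt u}\Big[\sum_{s\in J_i^\pm}y_{is}H_\ell(x_{is})\Big]_{i\in[u]}\in\mathbb R^{d\times ud^{\ell-1}}.$$
4. Let $U_1$ be spanned by the top $m'$ left singular vectors of $\hat A_1^++\hat A_1^-$. For $\ell\ge3$, let $U_\ell$ be spanned by the top $m'$ eigenvectors of $\hat M_\ell=\operatorname{sym}(\hat A_\ell^+(\hat A_\ell^-)^\top)$, where $\operatorname{sym}B=(B+B^\top)/2$.
5. Let $\mathcal W$ be a $1/2$-net of the unit sphere of $U=\sum_\ell U_\ell$, of size $2^{O(km')}$.
6. Compute (3) on the last $n_2$ visits, with $\eta=\tau/8$. From the complete graph on users, delete $(i,i')$ if $|S_i(w)-S_{i'}(w)|>\tau/2$ for some $w\in\mathcal W$. Output the connected components.

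## 5 Theoretical Analysis

We first define the thresholds and state the results. We then prove the upper bound from three lemmas. The remaining proofs are in the Appendix.

**Definition 5.1 (Thresholds).** For odd $k$, let
$$\kappa_k=\min\{\mathbb E|p(Z)|:\ p\text{ is a polynomial},\ \deg p\le k,\ \mathbb E[Zp(Z)]=1\}.$$

**Remark 2.** By (2), $\kappa_k$ is the smallest worst-case bias, in high dimension, of estimating $w^\top\vartheta_i$ by averaging $y\,p(w^\top g)$ with such a polynomial. Least squares corresponds to $k=1$.

**Proposition 5.2.** The sequence $\kappa_1,\kappa_3,\dots$ is strictly decreasing, and $\frac1{4\sqrt k}\le\kappa_k\le\frac1{\sqrt k}$. Its first terms are $\kappa_1=\sqrt{2/\pi}$ and $\kappa_3\approx0.514$.

**Theorem 5.3 (Efficient recovery).** Fix an odd $k$ and $\kappa>\kappa_k$. For $d\ge d_0(k,\kappa)$, HCLUMB recovers the clusters in
$$T=\tilde O\Big(\frac{u+d+\sqrt{ud^k}}{\alpha^2\epsilon^2}\Big)$$
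rounds, with running time $2^{O(1/\alpha)}\mathrm{poly}(T,d^k)$. Constants depend only on $k,\kappa$, and $\tilde O$ hides powers of $\log(ud/(\alpha\epsilon))$.

For lower bounds we give the agent more information. The *record* of a round contains the user, the $C$ feature vectors, and independent rewards for all $C$ arms. Any bandit algorithm can be simulated from the records. We consider two models.

- A statistic of $T$ records has *degree at most $D$* if it is a sum of square-integrable terms, each depending on the rewards of at most $D$ rounds. Its dependence on users and features is unrestricted.
- The oracle $\mathrm{VSTAT}(n)$ receives a $[0,1]$-valued function of one record. It returns the function's mean $\mu$ to within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$. Queries may be adaptive and may encode any arm-selection rule.

**Theorem 5.4 (Computational lower bound).** Fix an odd $k\ge3$ and $0<\kappa<\kappa_{k-2}$. Let $d\ge d_0(k,\kappa)$ and $C\epsilon^2\le1$. There are a one-cluster instance $P_0$ and a mixture $P_1$ of balanced two-cluster instances, all time-invariant, with the following property. Let $D\ge2$ be even, $N=d^k/D^{k-1}\ge u$, $0<\delta\le1/2$, and
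$$T\le c_k\,\delta\,\frac{\sqrt{uN}}{C\epsilon^2}.$$

(a) Every statistic $\Phi$ of degree at most $D$ satisfies $|\mathbb E_1\Phi-\mathbb E_0\Phi|\le\sqrt{2\delta\operatorname{Var}_0\Phi}$.

(b) For some valid $\mathrm{VSTAT}(T/D)$ oracle, any algorithm making $Q$ queries distinguishes $P_0$ from $P_1$ with advantage at most $Q\delta^{D/2}$.

**Theorem 5.5 (Statistical limit).** There are absolute constants $c,K$ such that, for all $0<\kappa\le\kappa_1$,
$$T^*\ge\frac cC\,e^{1/(8\kappa^2)}\,\frac{u\log u+d}{\epsilon^2}.$$
If also $\gamma\ge256\epsilon$, then
$$T^*\le e^{K/\kappa^2}\,\frac{u\log u+d\min\{\alpha^{-2},u\}}{\epsilon^2}.$$

**Discussion and Comparison.** Fix $C$ and $\alpha$.

- Recovery distinguishes one cluster from two. With $D\approx\log^2d$, Theorem 5.4 therefore matches Theorem 5.3 on each interval $(\kappa_k,\kappa_{k-2})$. When $u>N$, Theorem 5.5 supplies the matching bound. For polynomial-time algorithms outside the two models, Theorem 5.4 is evidence of hardness rather than a proof.
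- Taking $u=2$, a pairwise test in these models needs about $d^{k/2}/\epsilon^2$ visits per user. HCLUMB needs about $(1+d^{k/2}/\sqrt u)/\epsilon^2$.
- Misspecification causes the gap. If deviations are known to vanish, apply Theorem 5.3 with $k=1$ and $\epsilon$ replaced by $\min\{\kappa,1\}\epsilon$. The same clusters are then recovered efficiently in $\tilde O((u+d)/\epsilon^2)$ rounds, for any fixed $\kappa$.

The hard instances also constrain regret. Let $\mu_C$ be the expected maximum of $C$ independent copies of $z$.

**Proposition 5.6 (Low regret yields a test).** Let $\epsilon^2T\ge8\log(32C)$. Suppose an algorithm has expected regret at most $(\kappa\mu_C-2)\epsilon T$ on every instance in $P_1$. Then thresholding its total reward distinguishes $P_0$ from $P_1$ with advantage at least $1/(32C)$.

Take $\kappa=1/(5\sqrt k)$, fix $C$ large enough in terms of $k$, and let $d$ grow. Regret below $c\,\epsilon T\sqrt{\log C/k}$ at the horizons of Theorem 5.4 then solves its testing problem. In contrast, exponential-time EXP4 [17], run on a net of clustered greedy policies, has regret $2\epsilon T+\tilde O(\sqrt{C(u+d)T})$.

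We now turn to Theorem 5.3. Comparing users directly through the polynomial of Definition 5.1 would require $\kappa>2\kappa_k$. Indeed, equal users may appear $2\kappa_k$ apart, and different users only $2\kappa-2\kappa_k$ apart. HCLUMB avoids this factor of two by using polynomials only to find directions. Define
$$A_\ell=\frac1{2n_1\sqrt u}\Big[\sum_{s\le2n_1}\mathbb E[y_{is}H_\ell(x_{is})]\Big]_{i\in[u]},$$
and let $\Pi_U$ project onto $U$.

**Lemma 5.7 (Subspace estimation).** Let $0<\xi\le1$ and $m'=\min\{d,\lceil\alpha^{-1}+\xi^{-2}\rceil\}$. Suppose
$$n_1\epsilon^2\ge K_k\,\xi^{-4}\log^{k+4}(udn_1)\big(1+d/u+\sqrt{d^k/u}\big).\tag{4}$$
With probability at least $9/10$, $\|(I-\Pi_U)A_\ell\|\le3\xi$ for all odd $\ell\le k$.

**Lemma 5.8 (Separation).** Let $\kappa>\kappa_k$. There are $c_1,\tau\in(0,1]$ and $d_0$, depending only on $k,\kappa$, with the following property. If $d\ge d_0$ and the conclusion of Lemma 5.7 holds with $\xi=c_1\sqrt\alpha$, then $\mathcal W$ is $\tau$-separating.

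**Lemma 5.9 (Edge deletion).** Let $32/\sqrt d\le\tau\le1$, and fix a $\tau$-separating list of size at most $M$, where $M\ge1$. If $n_2\ge e^{768/\tau^2}\epsilon^{-2}\log(100uM)$, Step 6 returns the ground-truth partition with probability at least $49/50$.

*Proof of Theorem 5.3.* Take $\xi,\tau$ from Lemma 5.8, and the least $n_1$ satisfying (4). Then $m'=O(1/\alpha)$ and $|\mathcal W|=2^{O(1/\alpha)}$. The list is independent of the last $n_2$ visits, so Lemma 5.9 applies with $n_2=O((\log u+1/\alpha)/\epsilon^2)$. Equation (1) with $n=2n_1+n_2$ gives the stated horizon. The failure probability is at most $1/50+1/10+1/50<1/4$. Apart from the search over $\mathcal W$, every step takes polynomial time. ∎

## 6 Conclusion

For spherical items, the radius of [1] can be reduced to order $\epsilon$, at an exponential cost in rounds that we have determined. The cost of efficient recovery jumps at the thresholds $\kappa_k$, with matching bounds in the low-degree and SQ models. Three problems remain: (1) the optimal dependence on a growing number of clusters or arms, (2) efficient recovery when deviations adapt to past rewards, and (3) hardness from a standard average-case assumption.

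# Appendix

## A Technical Facts

**(F1) Coordinates.** A standard Gaussian vector is $x$ times an independent radius with second moment $d$. Jensen's inequality then gives $\mathbb E|z|\ge\sqrt{2/\pi}$. It also shows that norms of projections of $g$ have moments of order $q\ge2$ at most their Gaussian counterparts. Hence $\mathbb P(|z|>a)\le2e^{-a^2/2}$. For $R^2=x_1^2+x_2^2$,
$$\|R\|_q\le\sqrt{2q/d}\quad(q\ge2),\qquad \mathbb Ee^{adR^2}\le(1-2a)^{-1}\quad(0\le a<1/2).$$
As $d\to\infty$, $z$ converges to $Z$ in distribution and in all moments.

**(F2) Harmonic tensors [9, 18].** For any tensor $S$, the function $\langle H_\ell(x),S\rangle$ is a spherical harmonic of degree $\ell$, with second moment $\|\Pi_\ell S\|_F^2\le\|S\|_F^2$. Duality gives $\|\mathbb E[FH_\ell]\|_F\le\|F\|_2$ for any function $F$. By rotation invariance, $\|H_\ell(x)\|_F^2$ is constant, and so it is at most $d^\ell$.

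**(F3) Zonal functions [18, Chapter 2].** For a unit vector $v$, the degree-$\ell$ harmonic component of $f(v^\top g)$ is a multiple of $\langle H_\ell,v^{\otimes\ell}\rangle$. If this component has $L_2$ norm $f_\ell$, then
$$\mathbb E[f(v^\top g)f(v'^\top g)]=\sum_\ell f_\ell^2\,\mathbb E_\omega\big(\rho+\mathrm i\sqrt{1-\rho^2}\,\omega\big)^\ell,\qquad\rho=v^\top v'.$$
Here $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. This combines the Funk–Hecke formula with Laplace's integral representation.

**(F4) Hypercontractivity [19].** A spherical harmonic $Y$ of degree $\ell$ satisfies $\|Y\|_q\le(q-1)^{\ell/2}\|Y\|_2$ for $q\ge2$. The classical Gaussian version gives the same bound for polynomials in $Z$ of degree at most $\ell$.

**(F5) Matrix sums [20, Theorem I and Fact 3.1].** Independent random $d_1\times d_2$ matrices satisfy
$$\mathbb E\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|^2\le K\log^2(d_1+d_2)\Big(\Big\|\sum_j\mathbb EX_jX_j^\top\Big\|+\Big\|\sum_j\mathbb EX_j^\top X_j\Big\|+\mathbb E\max_j\|X_j\|^2\Big).$$

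## B Masks and the Proof of Proposition 5.2

For odd $k\ge3$, a *mask of order $k$* is an odd function $f$ such that $|f(z)-\kappa z|\le1$ and $\mathbb E[f(z)p(z)]=0$ for every polynomial $p$ of degree less than $k$. Since $f\perp z$, we have $\|f\|_2^2+\kappa^2=\|f-\kappa z\|_2^2\le1$.

**Lemma B.1.**

(i) If $\kappa<\kappa_{k-2}$, a mask of order $k$ exists for all large $d$.

(ii) If $\kappa\le\kappa_1$, then for every $d$ there is a mask of order 3 with $\|f\|_2^2\le23e^{-1/(8\kappa^2)}$.

*Proof.* (i) Consider polynomials of degree at most $k-2$ with unit coefficient vector. On this compact set, $\mathbb E|p(Z)|-\kappa|\mathbb E[Zp(Z)]|$ is bounded away from zero. By (F1), the same expression with $z$ converges to it uniformly. So for large $d$, the functional $p\mapsto-\kappa\mathbb E[zp(z)]$ has norm at most one with respect to $L_1$.

By the Hahn–Banach theorem, this functional equals $p\mapsto\mathbb E[b(z)p(z)]$ for some $|b|\le1$. Replace $b$ by its odd part and put $f=\kappa z+b$. Then $f$ is orthogonal to the odd monomials of degree at most $k-2$. By parity it is orthogonal to all even monomials.

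(ii) If $\kappa\ge1/5$, take $f=\kappa z-\kappa\operatorname{sign}(z)/\mathbb E|z|$. This is a mask because $\mathbb E|z|\ge\kappa_1$, and the norm bound holds because $e^{25/8}<23$.

If $\kappa<1/5$, let
$$f_0=\operatorname{sign}(z)(\kappa|z|-\tfrac12)_+,\qquad a=\frac{\mathbb E[zf_0]}{\mathbb E|z|},\qquad f=f_0-a\operatorname{sign}(z).$$
We have $0\le a\le\sqrt{\pi/2}\,\|f_0\|_2\le\sqrt{\pi/2}\,\kappa<1/2$, so $f$ is a mask. By (F1),
$$\|f_0\|_2^2\le\kappa^2\int_0^\infty4s\,e^{-(s+1/(2\kappa))^2/2}\,ds\le4\kappa^2e^{-1/(8\kappa^2)}.$$
The claim follows from $\|f\|_2\le(1+\sqrt{\pi/2})\|f_0\|_2$. ∎

*Proof of Proposition 5.2.* The minimum in Definition 5.1 is attained because the space is finite-dimensional. Passing to the odd part shows that it is attained by an odd polynomial. In particular, $\kappa_1=\mathbb E|Z|$.

**Upper bound.** Let $M_j=\mathbb E|Z|^j$. Then $M_k^2\le M_{k-1}M_{k+1}=M_{k+1}^2/k$. Taking $p(Z)=Z^k/M_{k+1}$ gives $\kappa_k\le k^{-1/2}$.

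**Lower bound.** By (F4) and $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, we have $\|p\|_2\le3^k\|p\|_1$. Hölder's inequality and interpolation with $q=4k$ give
$$1=\mathbb E[Zp]\le\|Z\|_q\|p\|_1^{1-2/q}\|p\|_2^{2/q}\le2\sqrt{3k}\,\|p\|_1.$$

**Strict decrease.** Suppose $\kappa_{k+2}=\kappa_k$, and let $p$ attain $\kappa_k$. The Hahn–Banach argument above gives $|b|\le1$ such that $f=\kappa_kZ+b$ is orthogonal to all polynomials of degree at most $k+2$. Then $\mathbb E[bp]=-\mathbb E|p|$, which forces $b=-\operatorname{sign}p$ almost everywhere. Thus $f$ is nonzero almost everywhere, and changes sign only at roots of $p$ or at $\pm1/\kappa_k$. Some polynomial of degree at most $k+2$ has the same sign as $f$ almost everywhere. This contradicts orthogonality.

**The value of $\kappa_3$.** Let $a\approx0.392$ solve $2(1-a)e^{-a/2}=1$, and put $p=Z^3-aZ$. Direct integration shows $\operatorname{sign}p\perp Z^3-3Z$. So every feasible cubic $\tilde p$ satisfies $\mathbb E|\tilde p|\ge\mathbb E[\tilde p\operatorname{sign}p]=\mathbb E[Z\operatorname{sign}p]$, with equality for a multiple of $p$. Hence $\kappa_3=\sqrt{2/\pi}\,(2e^{-a/2}-1)$. ∎

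## C Proof of Lemma 5.7

Assume $m'<d$, since otherwise $U=\mathbb R^d$. Fix $\ell$ and drop it from subscripts. Write $n=n_1$, $\nu=n\epsilon^2$ and $\Lambda=\log(udn)$. Conditional on the coins, let $A^\pm=\mathbb E\hat A^\pm$ and $\Xi^\pm=\hat A^\pm-A^\pm$. The matrices $\Xi^+$ and $\Xi^-$ are conditionally independent.

**1. One noise matrix.** By (F2), $\mathbb EHH^\top\preceq d^{\ell-1}I$ and $\mathbb EH^\top H\preceq dI$. Apply (F5) to the $un$ summands of $\hat A^\pm$. Its three terms are at most $d^{\ell-1}/\nu$, $d/(u\nu)$ and $d^\ell/(un\nu)$. The second bound uses that $\sum\mathbb EX_j^\top X_j$ is block diagonal. Since $un\ge d$ by (4),
$$\mathbb E\|\Xi^\pm\|^2\le K\Lambda^2(d^{\ell-1}+d/u)/\nu.\tag{5}$$

**2. The case $\ell=1$.** By (4), (5) and Markov's inequality, $\hat A=(\hat A^++\hat A^-)/2$ is within $\xi$ of $A$, except with probability $1/(10k)$. By (2) and (F2), $A$ is a matrix of rank at most $1/\alpha$ plus a matrix of Frobenius norm at most one. Its $(m'+1)$-st singular value is therefore at most $\xi$. For unit $w\perp U_1$, Weyl's inequality gives $\|w^\top\hat A\|\le2\xi$. Thus $\|w^\top A\|\le3\xi$.

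From now on, $\ell\ge3$.

**3. Noise times a fixed matrix.** Let $W=[W_1,\dots,W_u]$ have the shape of $A$. For a unit vector $a$, apply (F2) to each coordinate to get
$$\mathbb E\|a^\top HW_i^\top\|^2\le\|W_i\|_F^2,\qquad\mathbb E\|HW_i^\top a\|^2\le d\|W_i^\top a\|^2.$$
Since $\|W\|_F^2\le d\|W\|^2$, both variance terms of (F5) for $X_{is}=y_{is}H(x_{is})W_i^\top/(n\sqrt u)$ are at most $d\|W\|^2/(u\nu)$.

By (F4) and Minkowski's inequality, the $L_q$ norm of $\|HW_i^\top\|_F$ is at most $q^{\ell/2}\sqrt d\,\|W_i\|_F$. Taking $q=\max\{2,\log(un)\}$ bounds the maximum over the $un$ summands. Therefore
$$\mathbb E\|\Xi^\pm W^\top\|^2\le K\Lambda^{\ell+2}\frac d{u\nu}\Big(\|W\|^2+\frac1n\max_i\|W_i\|_F^2\Big).\tag{6}$$

**4. Noise times noise.** We have $\mathbb E\|\Xi^-\|_F^2\le d^\ell/\nu$. Each block also satisfies $\|\Xi_i^-\|_F^2\le4d^\ell/(u\epsilon^2)$ surely. Moreover $\max\{u,n\}\ge d$, since $u<d$ implies $n\ge\sqrt{d^3/u}\ge d$. Hence
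$$\frac1n\mathbb E\max_i\|\Xi_i^-\|_F^2\le\frac{4d^\ell}{\nu\max\{u,n\}}\le\frac{4d^{\ell-1}}\nu.$$
Condition on $\Xi^-$, apply (6) with $W=\Xi^-$, and use (5). This gives
$$\mathbb E\|\Xi^+(\Xi^-)^\top\|^2\le K\Lambda^{\ell+4}\frac{d^\ell}{u\nu^2}.\tag{7}$$

**5. Time-varying deviations.** Linear functions are orthogonal to $H$. So $a_{is}=\mathbb E[y_{is}H(x_{is})]=\mathbb E[b_{is}H]$ has Frobenius norm at most one, and so do $A$ and $A^\pm$.

We have $A^\pm=A\pm\Gamma$. Block $i$ of $\Gamma$ is the sum over $s\le n$ of $(a_{i,2s-1}-a_{i,2s})/(2n\sqrt u)$, with independent fair signs. Thus $\mathbb E\|\Gamma\|_F^2\le1/n$. Expanding,
$$\hat M-AA^\top=-\Gamma\Gamma^\top+\operatorname{sym}\big(\Xi^+(A^-)^\top+A^+(\Xi^-)^\top+\Xi^+(\Xi^-)^\top\big).$$
By (6) and (7),
$$\mathbb E\|\hat M-AA^\top\|\le\frac1n+K\Lambda^{(k+4)/2}\Big(\sqrt{\frac d{u\nu}}+\frac{\sqrt{d^k/u}}\nu\Big).$$
By (4) and Markov's inequality, $\|\hat M-AA^\top\|\le\xi^2$ except with probability $1/(10k)$. Since $\operatorname{tr}AA^\top\le1$, every unit $w\perp U_\ell$ then satisfies
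$$\|w^\top A\|^2\le\lambda_{m'+1}(AA^\top)+2\xi^2\le3\xi^2.$$
A union bound over $\ell$ completes the proof. ∎

## D Proof of Lemma 5.8

Put $\kappa'=(\kappa+\kappa_k)/2$ and $c_0=(\kappa-\kappa')/(\kappa+1)$. Rescale an odd minimizer from Definition 5.1. For large $d$, (F1) then gives an odd $p$ of degree at most $k$ with
$$\mathbb E[zp(z)]=1,\qquad\mathbb E|p(z)|\le\kappa',\qquad\|p(z)\|_2\le K_k.$$

Fix two clusters $V,V'$. Let $\Delta$ be the difference of their normalized vectors, and let $v=\Delta/\|\Delta\|$. By (F3),
$$p(v^\top g)=\sum_{\ell\le k\text{ odd}}a_\ell\langle H_\ell,v^{\otimes\ell}\rangle.$$
For unit $w\perp v$, the tensor $\operatorname{Re}(v+\mathrm iw)^{\otimes\ell}$ is symmetric and traceless. It has norm at most $2^{\ell/2}$, and inner product one with $v^{\otimes\ell}$. Hence $\|\Pi_\ell v^{\otimes\ell}\|_F\ge2^{-\ell/2}$. By orthogonality, $\sum|a_\ell|\le K_1$ for some $K_1\ge1$ depending only on $k$.

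Average the mean functions (2) over the first $2n_1$ visits of users in $V$, and subtract the same average for $V'$. The result is $F=\Delta^\top g+B(x)$ with $|B|\le2$. Since $\|\Delta\|\ge2\kappa$,
$$\mathbb E[F\,p(v^\top g)]\ge\|\Delta\|-2\kappa'\ge c_0(\|\Delta\|+2).\tag{8}$$

Let $G_\ell=\mathbb E[FH_\ell]$. By (F2), $\|G_\ell\|\le\|\Delta\|+2$. Also $G_\ell=A_\ell(e\otimes I)$, where
$$e=\sqrt u\,(\mathbf 1_V/|V|-\mathbf 1_{V'}/|V'|),\qquad\|e\|^2\le2/\alpha.$$
So $\|(I-\Pi_U)G_\ell\|\le3\xi\sqrt{2/\alpha}$, and
$$\mathbb E[F\,p(v^\top g)]\le\sum_\ell|a_\ell|\,\|v^\top G_\ell\|\le K_1\Big(\|\Pi_Uv\|(\|\Delta\|+2)+3\xi\sqrt{2/\alpha}\Big).$$

Choose $c_1=c_0/(5K_1)$, so that $3K_1\xi\sqrt{2/\alpha}\le c_0$. Comparing with (8) gives $\|\Pi_Uv\|\ge c_0/(2K_1)$. Some point $w$ of the net has
$$w^\top\Delta\ge\|\Pi_U\Delta\|/2\ge\kappa c_0/(2K_1).$$
Take $\tau=\min\{1,\kappa c_0/(2K_1)\}$. ∎

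## E Proof of Lemma 5.9

We first show that, for $4/\sqrt d\le\eta\le1$ and a fixed unit vector $w$,
$$\mathbb P\big(|S_i(w)-w^\top\vartheta_i|\ge2\eta\big)\le2\exp\big(-n\epsilon^2e^{-12/\eta^2}\big).\tag{9}$$

By symmetry, $\mathbb E[g\,h_\eta(w^\top g)]=w$. Also $\mathbb E|h_\eta|\le\eta$. So by (2), the bias of $S_i(w)$ is at most $\eta$.

The density of $z$ is $c_d(1-z^2/d)^{(d-3)/2}$. Since $\mathbb P(|z|\le2)\ge3/4$, we have $c_d\ge3/16$. On $1/\eta\le|z|\le2/\eta$ we have $z^2/d\le1/4$, so the density there is at least $\frac3{16}e^{-4/\eta^2}$. Thus $|h_\eta|\le3e^{4/\eta^2}$. By Hoeffding's inequality, a fluctuation of size $\eta$ has probability at most $2\exp(-n\epsilon^2\eta^2e^{-8/\eta^2}/18)$. This implies (9).

Now set $\eta=\tau/8$. By a union bound, with probability at least $49/50$, all errors $|S_i(w)-w^\top\vartheta_i|$ are less than $\tau/4$. Users in one cluster then differ by less than $\tau/2$ in every listed direction. Users in different clusters differ by more than $\tau/2$ in some listed direction. ∎

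## F The Hard Instances and the Proof of Theorem 5.4

Let $f$ be a mask of order $k$. Under $P_0$, all $\theta_i=0$ and all rewards are fair signs. For $\pi=(\sigma,v)$, with $\sigma\in\{\pm1\}^u$ and $\|v\|=1$, define the instance $I_\pi$ by
$$\theta_i=\sigma_i\gamma v/2,\qquad r\in\{\pm1\},\qquad\mathbb E[r\mid i,x]=\sigma_i\epsilon f(v^\top g).$$
The linear part is $\sigma_i\epsilon\kappa\,v^\top g$. So the deviation is at most $\epsilon$, and the mean has magnitude at most $\gamma/2+\epsilon\le3/4$.

The likelihood ratio of one record is $L_\pi=\prod_{a\le C}(1+r_a\sigma_i\epsilon f(v^\top g_a))$. Therefore
$$\chi:=\mathbb E_0[L_\pi L_{\pi'}]-1=\frac1u\sum_i(1+\sigma_i\sigma_i'\psi)^C-1,\qquad\psi=\epsilon^2\,\mathbb E[f(v^\top g)f(v'^\top g)].\tag{10}$$

Let $v,v'$ be independent and uniform. In (F3), only degrees $\ell\ge k$ occur. The squared modulus $R^2=\rho^2+(1-\rho^2)\omega^2$ is at most one and has the law of $x_1^2+x_2^2$. Hence
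$$|\psi|\le\epsilon^2\|f\|_2^2\;\mathbb E[R^k\mid v,v'].\tag{11}$$

**Moments of $\chi$.** Take $f$ from Lemma B.1(i). To define $P_1$, draw $v$ uniformly, give odd-numbered users independent fair signs, and set $\sigma_{2j}=-\sigma_{2j-1}$. Both clusters have at least $\lfloor u/2\rfloor$ users.

For two independent draws, put $\bar\sigma=\frac1u\sum_i\sigma_i\sigma_i'$. It is independent of $\psi$. For integers $j\ge1$, Khintchine's inequality, (11), Jensen's inequality and (F1) give
$$\|\bar\sigma\|_j\le\sqrt{2j/u},\qquad\|\psi\|_j\le\epsilon^2(2kj/d)^{k/2}.$$
Separate the odd and even powers in (10). Since $C|\psi|\le1$,
$$|\chi|\le|\bar\sigma|\sinh(C|\psi|)+\cosh(C|\psi|)-1\le2C|\bar\sigma||\psi|+C^2\psi^2.$$
For $j\le D$, using $C\epsilon^2\le1$, it follows that
$$\|\chi\|_j\le K_kC\epsilon^2j\big((uN)^{-1/2}+N^{-1}\big).$$
Since $u\le N$, a small enough $c_k$ ensures
$$eT\|\chi\|_j/j\le\delta\qquad(1\le j\le D).\tag{12}$$

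**Part (a).** Let $L_{\pi,t}$ be $L_\pi$ evaluated on record $t$. Then
$$\frac{dP_1}{dP_0}=\sum_{J\subseteq[T]}L_J,\qquad L_J=\mathbb E_\pi\prod_{t\in J}(L_{\pi,t}-1).$$
Under $P_0$, the factor $L_{\pi,t}-1$ has mean zero given everything except the rewards of round $t$. So the $L_J$ are orthogonal, and those with $|J|>D$ are orthogonal to $\Phi$. Also $\mathbb E_0L_J^2=\mathbb E\chi^{|J|}$. By Cauchy–Schwarz, $\binom Tj\le(eT/j)^j$ and (12),
$$(\mathbb E_1\Phi-\mathbb E_0\Phi)^2\le\operatorname{Var}_0\Phi\sum_{j=1}^D\binom Tj\mathbb E|\chi|^j\le2\delta\operatorname{Var}_0\Phi.$$

**Part (b).** Put $n=T/D$. Let a query $\phi$ have mean $\mu_0$ under $P_0$ and mean $\mu$ under $I_\pi$. Write $a=|\mu-\mu_0|$. If $2na^2\le\operatorname{Var}_0\phi$, then
$$2na^2\le\mu_0(1-\mu_0)\le\mu(1-\mu)+a.$$
So either $na^2\le\mu(1-\mu)$ or $a\le1/n$. In both cases $\mu_0$ is a valid answer under $I_\pi$.

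Since $D$ is even, Cauchy–Schwarz in the $D$-fold product space gives
$$\mathbb E_\pi a^D=\big\langle(\phi-\mu_0)^{\otimes D},\mathbb E_\pi(L_\pi-1)^{\otimes D}\big\rangle\le(\operatorname{Var}_0\phi)^{D/2}\|\chi\|_D^{D/2}.$$
By Markov's inequality and (12), $\mu_0$ is invalid with probability at most $(2n\|\chi\|_D)^{D/2}\le\delta^{D/2}$.

Let the oracle answer $\mu_0$ whenever this is valid. Fix the algorithm's randomness, and take a union bound over the $Q$ queries it makes under $P_0$. The two transcripts agree except with probability $Q\delta^{D/2}$. ∎

## G Proof of Theorem 5.5

For the lower bounds, use the instances of Appendix F with the mask of Lemma B.1(ii). Suppose recovery is possible in $T$ rounds.

**1. The term $d$.** Fix a balanced $\sigma$ and draw $v$ uniformly. Recovery forces total variation distance at least $1/2$ between this mixture and $P_0$. Their likelihood ratio therefore has second moment at least 2. Put $a=CT\epsilon^2\|f\|_2^2/d$. If $a<1/2$, then (10), (11), Jensen's inequality and (F1) give
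$$2\le\mathbb E(1+\chi)^T\le\mathbb Ee^{CT|\psi|}\le\mathbb Ee^{adR^2}\le(1-2a)^{-1}.$$
Thus $a\ge1/4$, that is, $T\ge d/(4C\epsilon^2\|f\|_2^2)$.

**2. The term $u\log u$.** For $u<6$, the first bound suffices. Otherwise fix $v$ and a balanced $\sigma$. Flipping the sign of a single user gives $u$ admissible instances with distinct partitions.

Sign variables with means $\mu$ and $-\mu$ have KL divergence $\mu\log\frac{1+\mu}{1-\mu}\le8\mu^2$ when $|\mu|\le3/4$. So the $T$ records of each flipped instance have divergence at most $8CT\epsilon^2\|f\|_2^2/u$ from those of the unflipped one. By Fano's inequality, this is at least $\frac34\log u-\log2\ge\frac14\log u$. Hence
$$T\ge\frac{u\log u}{32C\epsilon^2\|f\|_2^2}.$$
Combining both bounds with $\|f\|_2^2\le23e^{-1/(8\kappa^2)}$ proves the lower bound.

**3. The upper bound.** Let $\eta=\kappa/32$. The condition $\gamma\ge256\epsilon$ gives $\eta\ge4/\sqrt d$. Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Put $q=\lceil\alpha^2u/2\rceil$, and compute (3) using
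$$n=\big\lceil e^{12/\eta^2}\epsilon^{-2}(\log(100u)+2d/q)\big\rceil$$
visits per user.

Call $(\hat\vartheta_i)_{i\in[u]}$ *consistent* if it takes at most $1/\alpha$ distinct values and, for each $w\in\mathcal N$, fewer than $q$ users have $|S_i(w)-w^\top\hat\vartheta_i|\ge2\eta$. By (9) and independence across users, the true vectors are consistent except with probability
$$5^d(e^{-2d/q}/50)^q\le1/50.$$

On this event, choose any consistent $(\hat\vartheta_i)$. A cluster with vector $\vartheta$ contains at least $\alpha^2u>2(q-1)$ users sharing one estimate $\hat\vartheta$. For each $w\in\mathcal N$, one of these users passes the test for both the truth and the estimate. So $|w^\top(\hat\vartheta-\vartheta)|\le4\eta$ on the net, and $\|\hat\vartheta-\vartheta\|\le8\eta=\kappa/4$.

Let $\mathcal W$ consist of the normalized differences of distinct estimates, so $|\mathcal W|\le u^2$. Each difference $\Delta$ between true cluster vectors is within $\kappa/2$ of an estimated difference $\hat\Delta$. For $w=\hat\Delta/\|\hat\Delta\|$,
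$$w^\top\Delta\ge\|\hat\Delta\|-\kappa/2\ge\|\Delta\|-\kappa\ge\kappa.$$
So $\mathcal W$ is $\kappa$-separating. Apply Lemma 5.9 to fresh visits. Equation (1) and $u/q\le\min\{2\alpha^{-2},u\}$ give the stated horizon, with failure probability at most $3/50$. ∎

## H Proof of Proposition 5.6

On $I_\pi$, the best arm has expected reward at least $\epsilon(\kappa\mu_C-1)$. The total reward $Y$ therefore satisfies $\mathbb EY\ge\epsilon T$.

The mean reward of the chosen arm has second moment at most $C\epsilon^2\|f\|_2^2\le C\epsilon^2$. Splitting $Y$ into these means and a martingale gives
$$\mathbb EY^2\le2C\epsilon^2T^2+2T\le4C\epsilon^2T^2.$$
Since $\mathbb E[Y\,\mathbb I\{Y\ge\epsilon T/2\}]\ge\epsilon T/2$, Cauchy–Schwarz yields $\mathbb P(Y\ge\epsilon T/2)\ge1/(16C)$.

Under $P_0$, $Y$ is a sum of $T$ independent fair signs. The same event then has probability at most $e^{-\epsilon^2T/8}\le1/(32C)$. ∎
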